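# Credal nets under epistemic irrelevance: a direct proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Bock and de Cooman found a formula for the most conservative joint model of a credal net under epistemic irrelevance whose local models are sets of desirable gambles. We give a shorter, direct proof of their theorem. A single linear map carries a global combination of assessments back into a chosen local model. This yields the local marginals, the irrelevancies and the coherence of the joint together, without maximal sets of desirable gambles and without enlarging the net.

## 1. Introduction

The main theorem of De Bock and de Cooman [1, Theorem 5] identifies the smallest coherent joint model that agrees with the local models and the graph of a credal net. Their proof has two stages. It first shows that the proposed joint is coherent. It then recovers the local models by applying that result to a second, enlarged net.

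We recover the local models directly, by one computation. The difficult part of coherence is then the special case of the zero gamble. Sections 2 and 3 fix the notation, and Section 4 states the results and compares the proofs. Appendix A contains the whole proof of the theorem and relies on no cited result.

## 2. Coherent sets of gambles

We need only the definitions. Refs. [4, 6, 7] explain their interpretation.

**2.1. Gambles.** Let $\mathcal X$ be a non-empty finite set. The real functions on $\mathcal X$ are called *gambles*, and they form a linear space $\mathcal G(\mathcal X)$. A gamble $f$ is *positive*, written $f>0$, when $f\ge0$ and $f\neq0$. The indicator of $A\subseteq\mathcal X$ is written $\mathbb I_A$. For a set of gambles $\mathcal A$, the set $\operatorname{posi}(\mathcal A)$ consists of the *positive combinations* $\sum_{k=1}^n\lambda_kf_k$, where $n\geq1$, $\lambda_k>0$ and $f_k\in\mathcal A$.

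**2.2. Coherence.** A set of desirable gambles $\mathcal D\subseteq\mathcal G(\mathcal X)$ is *coherent* when

- **D1.** it contains no gamble $f\le 0$;
- **D2.** it contains every gamble $f>0$;
- **D3.** it is closed under multiplication by real numbers $\lambda>0$;
- **D4.** it is closed under addition.

## 3. Credal nets and their assessments

**3.1. The graph.** Let $G$ be the non-empty finite set of nodes of a directed acyclic graph. A node $s$ has parents $P(s)$, descendants $D(s)$, which exclude $s$ itself, and non-descendants
$$U(s):=G\setminus(\{s\}\cup D(s)).$$
Its non-parent non-descendants are $N(s):=U(s)\setminus P(s)$. Every parent of a node in $U(s)\cup\{s\}$ lies in $U(s)$.

**3.2. Variables.** Each node $s$ carries a variable $X_s$ with values in a non-empty finite set $\mathcal X_s$. For $S\subseteq G$ we put $\mathcal X_S:=\prod_{s\in S}\mathcal X_s$, which is a singleton if $S=\emptyset$. The restriction of $x\in\mathcal X_G$ to $S$ is $x_S$. A gamble on $\mathcal X_S$ is also regarded as a gamble on $\mathcal X_G$ that ignores the other coordinates.

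**3.3. Local and joint models.** A *credal net* specifies a coherent *local model* $\mathcal D_{s\rfloor x_{P(s)}}\subseteq\mathcal G(\mathcal X_s)$ for each node $s$ and each value $x_{P(s)}$ of its parents. A *joint model* is a set $\mathcal D_G\subseteq\mathcal G(\mathcal X_G)$. For $s\notin S$, the model that it induces for $X_s$ given $X_S=x_S$ is
$$\operatorname{marg}_s(\mathcal D_G\rfloor x_S):=\{f\in\mathcal G(\mathcal X_s):\mathbb I_{\{x_S\}}f\in\mathcal D_G\}.\tag{1}$$
Under *epistemic irrelevance*, the graph says that once $X_{P(s)}$ is known, observing variables in $N(s)$ leaves the model for $X_s$ unchanged.

## 4. Identifying the most conservative joint

**4.1. Requirements on the joint.** Ref. [1] asks for a joint model with the following properties, for all $s\in G$, $x\in\mathcal X_G$ and $I\subseteq N(s)$.

- **G1.** $\operatorname{marg}_s(\mathcal D_G\rfloor x_{P(s)})=\mathcal D_{s\rfloor x_{P(s)}}$.
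- **G2.** $\operatorname{marg}_s(\mathcal D_G\rfloor x_{P(s)\cup I})=\operatorname{marg}_s(\mathcal D_G\rfloor x_{P(s)})$.
- **G3.** $\mathcal D_G$ is coherent.
- **G4.** $\mathcal D_G$ is included in every joint model that satisfies G1–G3.

**4.2. The joint and its local models.** The candidate is $\operatorname{posi}(\mathcal A_G^{irr})$, where
$$\mathcal A_G^{irr}:=\big\{\mathbb I_{\{y_{U(t)}\}}\,g:\ t\in G,\ y\in\mathcal X_G,\ g\in\mathcal D_{t\rfloor y_{P(t)}}\big\}.\tag{2}$$
We call the elements of $\mathcal A_G^{irr}$ *generators*. Everything rests on the next statement. It is Proposition 4 in Ref. [1], where it is deduced from the coherence of the joint. Here it is proved first.

**Proposition 1.** *For all $s\in G$, $x\in\mathcal X_G$, $I\subseteq N(s)$ and $f\in\mathcal G(\mathcal X_s)$,*
$$\mathbb I_{\{x_{P(s)\cup I}\}}f\in\operatorname{posi}(\mathcal A_G^{irr})\iff f\in\mathcal D_{s\rfloor x_{P(s)}}.$$

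The idea is to replace every local model by a suitable mass function, except for $\mathcal D_{s\rfloor x_{P(s)}}$, which is replaced by a point mass at a variable point $z\in\mathcal X_s$. An expectation in the resulting Bayesian net is a function of $z$, and hence a gamble on $\mathcal X_s$. Generators from the exceptional model return their own local gamble, up to a positive factor. The other generators involved return positive gambles. Both kinds therefore land in $\mathcal D_{s\rfloor x_{P(s)}}$.

The theorem follows in a few lines.

**Theorem 2** (De Bock and de Cooman). *For every credal net, $\mathcal D_G:=\operatorname{posi}(\mathcal A_G^{irr})$ satisfies G1–G4, and no other joint model does.*

**4.3. Relation to earlier proofs.** Ref. [1] proves coherence by contradiction, using a Bayesian net of separating mass functions. To obtain Proposition 1, it then takes a non-zero $f$ outside a local model, extends that model to a maximal coherent set containing $-f$, and derives a second contradiction from the coherence of the enlarged net. This uses two further results: every coherent set is an intersection of maximal ones, and a maximal set contains $f$ or $-f$ for each $f\ne0$; see Ref. [7]. For two unconnected variables, De Bock [5, Propositions 39 and 41] adjoins only $-f$ instead of passing to a maximal set. That argument still needs an extension lemma, an enlarged model and both stages.

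Our proof has no second stage. It extends no local model and does not treat $f=0$ separately. A computation of the size previously needed for coherence alone gives all of Proposition 1.

From Ref. [1] we keep the Bayesian net of separating mass functions and the easy arguments for D2 and G4. The separation statement, Lemma 4, is a form of Gordan's theorem that appears in Ref. [4, Lemma 2]. We include its classical nearest-point proof. What we add is the variable point mass, which makes the expectation take its values in a local model. This device has relatives elsewhere. Inserting a point mass resembles an intervention in Pearl's sense [8], and Darwiche [9] treats the local probabilities of a Bayesian net as variables. For a graph without edges, our map just averages out the other variables, a standard operation on tensor products of cones [10].

Some separation step is to be expected, because Theorem 2 contains the minimax theorem. Suppose that a real matrix $M$ had no convex combination of columns that is $\le0$ and no convex combination of rows that is $\ge0$. Together with the positive gambles, its columns would generate one coherent set and its negated rows another. For two unconnected nodes with these local models, both $M$ and $-M$ would be sums of generators, contradicting G3. So one of the two convex combinations exists. Applying this to $M-v$ for every real constant $v$ gives the minimax theorem.

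**4.4. Sub-networks.** This subsection is not needed for Theorem 2. It shows that the same computation also proves a later and stronger marginalisation theorem of De Bock and de Cooman [2, 3]. There $f$ depends on several variables, so $-f$ cannot be adjoined to a local model.

Call a non-empty set $K\subseteq G$ *closed* if every directed path between two of its nodes stays in $K$. Let $P(K)$ and $D(K)$ consist of the nodes outside $K$ that are parents, respectively descendants, of a node in $K$. Put $N(K):=G\setminus(P(K)\cup K\cup D(K))$. Fixing the values $x_{P(K)}$ in the local models gives a credal net on the subgraph induced by $K$. Let $\mathcal D_{K\rfloor x_{P(K)}}$ be its joint, as given by Theorem 2.

**Proposition 3.** *For all closed $K$, $x\in\mathcal X_G$, $f\in\mathcal G(\mathcal X_K)$ and positive $e\in\mathcal G(\mathcal X_{N(K)})$,*
$$e\,\mathbb I_{\{x_{P(K)}\}}f\in\operatorname{posi}(\mathcal A_G^{irr})\iff f\in\mathcal D_{K\rfloor x_{P(K)}}.$$

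## 5. Conclusions

Averaging over all local models but one turns a global derivation of desirability into a local one. This shows directly that the joint adds nothing to any local model. In particular it does not add the zero gamble, which is why it is coherent. The only tools are a nearest point in a polytope and the fact that a mass function sums to one.

## Appendix A. Proof of the main theorem

The following lemma supplies the mass functions.

**Lemma 4.** *Let $\mathcal F$ be a finite subset of a coherent set $\mathcal D\subseteq\mathcal G(\mathcal X)$. There is an everywhere strictly positive probability mass function on $\mathcal X$ that gives each $g\in\mathcal F$ a strictly positive expectation.*

*Proof.* The convex hull $C$ of $\mathcal F$ and the indicators of singletons is a compact subset of $\mathcal D$. Its element $q$ of least Euclidean norm is non-zero, by D1. For $g\in C$ and $0<\varepsilon\le1$ we have $\|q+\varepsilon(g-q)\|^2\ge\|q\|^2$. Expanding, dividing by $\varepsilon$ and letting $\varepsilon\to0$ gives $\langle q,g\rangle\ge\|q\|^2>0$. Taking indicators for $g$ shows that $q$ is strictly positive everywhere. Now normalise $q$. ∎

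*Proof of Proposition 1.* Write $\mathcal D:=\mathcal D_{s\rfloor x_{P(s)}}$ and
$$h:=\mathbb I_{\{x_{P(s)\cup I}\}}f=\sum_{y_{U(s)}\text{ extending }x_{P(s)\cup I}}\mathbb I_{\{y_{U(s)}\}}f.\tag{3}$$
If $f\in\mathcal D$, then each term is a generator, so $h\in\operatorname{posi}(\mathcal A_G^{irr})$.

Conversely, fix an expression of $h$ as a positive combination of generators, each written as in Eq. (2). It uses finitely many gambles from each local model $\mathcal D_{t\rfloor y_{P(t)}}$. By Lemma 4, there is a strictly positive mass function $p_t(\cdot\,|\,y_{P(t)})$ on $\mathcal X_t$ that gives them all strictly positive expectations. For $z\in\mathcal X_s$, let $p^z$ be this family of mass functions with one member changed:
$$p_s^z(\cdot\,|\,x_{P(s)}):=\mathbb I_{\{z\}}.$$
Define a linear map $T\colon\mathcal G(\mathcal X_G)\to\mathcal G(\mathcal X_s)$ by
$$(T\varphi)(z):=\sum_{w\in\mathcal X_G}\varphi(w)\prod_{r\in G}p_r^z(w_r\,|\,w_{P(r)}).\tag{4}$$

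Take $\varphi=\mathbb I_{\{y_{U(t)}\}}g$, with $t\in G$, $y\in\mathcal X_G$ and $g\in\mathcal G(\mathcal X_t)$. Sum out the descendants of $t$, children before parents. When its turn comes, each of these variables occurs only in its own factor, which sums to one. This leaves
$$(T\varphi)(z)=\Bigg(\prod_{r\in U(t)}p_r^z(y_r\,|\,y_{P(r)})\Bigg)\Bigg(\sum_{w_t\in\mathcal X_t}p_t^z(w_t\,|\,y_{P(t)})\,g(w_t)\Bigg).\tag{5}$$
We read off two facts.

**(a)** If $t=s$ and $y_{P(s)}=x_{P(s)}$, then the product is a constant $c>0$ and the sum is $g(z)$. So $T\varphi=cg$, whatever the gamble $g$.

**(b)** If $\varphi$ is any other generator in the fixed combination, then the sum is a strictly positive constant, by the choice of $p_t$. The product is non-negative for every $z$, and strictly positive for $z=y_s$. So $T\varphi$ is a positive gamble.

Hence $T$ maps every generator in the combination into $\mathcal D$, by D3 in case (a) and by D2 in case (b). By linearity, D3 and D4, we get $Th\in\mathcal D$. Applying (a) to the terms of Eq. (3) shows that $Th$ is a strictly positive multiple of $f$. Therefore $f\in\mathcal D$. ∎

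*Proof of Theorem 2.* By Eq. (1), Proposition 1 says that $\operatorname{marg}_s(\mathcal D_G\rfloor x_{P(s)\cup I})=\mathcal D_{s\rfloor x_{P(s)}}$ for every $I\subseteq N(s)$. This gives G1 and G2.

For G3, properties D3 and D4 hold by construction. If $t$ is a node without children, then $U(t)=G\setminus\{t\}$, so $\mathbb I_{\{y\}}=\mathbb I_{\{y_{U(t)}\}}\mathbb I_{\{y_t\}}$ is a generator for every $y\in\mathcal X_G$. Every positive gamble is a positive combination of these, which gives D2. Proposition 1 with $f=0$ gives $0\notin\mathcal D_G$. A non-zero $h\le0$ cannot belong to $\mathcal D_G$ either, since $-h$ does and $h+(-h)=0$. This gives D1.

Finally, any joint model that satisfies G1 and G2 contains all generators, as the choice $I=N(s)$ shows. If it also satisfies G3, it includes $\operatorname{posi}(\mathcal A_G^{irr})$. This gives G4. Two joint models that satisfy G1–G4 include each other, so they are equal. ∎

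## Appendix B. Proof of the result on sub-networks

*Proof of Proposition 3.* Put $U(K):=P(K)\cup N(K)$. Since $K$ is closed, all descendants of a node in $D(K)$ lie in $D(K)$, and the sets $U(K)$, $K$ and $D(K)$ partition $G$. For the same reason, the non-descendants of $t\in K$ in the sub-network are $U(t)\cap K$. The gamble $h:=e\,\mathbb I_{\{x_{P(K)}\}}f$ is a positive combination of gambles
$$\mathbb I_{\{y_{U(K)}\}}f\quad\text{with }y_{P(K)}=x_{P(K)}.\tag{6}$$

Suppose that $f$ is a generator of the sub-network, at a node $t$. Then each gamble (6) has the form $\mathbb I_{\{y_S\}}g$, with $P(t)\subseteq S\subseteq U(t)$ and $g\in\mathcal D_{t\rfloor y_{P(t)}}$. It belongs to $\operatorname{posi}(\mathcal A_G^{irr})$ by Proposition 1. Taking positive combinations proves the implication from right to left.

Conversely, express $h$ as a positive combination of generators and choose the mass functions $p_t$ as in Appendix A. Call a node $r$ *active* for $w\in\mathcal X_G$ if $r\in K$ and $w$ agrees with $x$ on all ancestors of $r$ in $P(K)$. Define $(T\varphi)(z)$ for $z\in\mathcal X_K$ as in Eq. (4), where the factor of $r$ is now $\mathbb I_{\{z_r\}}(w_r)$ if $r$ is active for $w$, and $p_r(w_r\,|\,w_{P(r)})$ otherwise. For fixed $z$, this factor is a mass function in $w_r$ that is determined by the values of the ancestors of $r$. Descendants can therefore be summed out as before.

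Let $\varphi=\mathbb I_{\{y_{U(t)}\}}g$ be a generator in the combination, and let $S$ be the set of nodes in $U(t)$ that are active for $y$. Summing out $D(t)$ gives the following, for some $c>0$.

- If $t$ is not active for $y$, then $T\varphi=c\,\mathbb I_{\{y_S\}}$, which is a positive gamble.
- If $t$ is active for $y$, then $T\varphi=c\,\mathbb I_{\{y_S\}}g$. The parents of $t$ in $K$ are active too, so $P(t)\cap K\subseteq S\subseteq U(t)\cap K$. Moreover, $y$ agrees with $x$ on $P(t)\setminus K$. Proposition 1, applied to the sub-network, gives $T\varphi\in\mathcal D_{K\rfloor x_{P(K)}}$.

As $\mathcal D_{K\rfloor x_{P(K)}}$ is coherent, it follows that it contains $Th$. On the support of a gamble (6), all nodes of $K$ are active. Summing out $D(K)$ therefore shows that $T$ maps this gamble to $\prod_{r\in U(K)}p_r(y_r\,|\,y_{P(r)})$ times $f$. So $Th$ is a strictly positive multiple of $f$, and $f\in\mathcal D_{K\rfloor x_{P(K)}}$. ∎
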